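# Log-convex transient response of large random networks with real decay rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a large, stable random network amplify a generic perturbation before damping it? We study this question for $S(t)$, the squared norm of the state averaged over the initial direction and the disorder, in the limit of infinite size at fixed time. We prove that $\log S(t)$ is convex in two ensembles. The first consists of sparse directed random graphs with independent in- and out-degrees and i.i.d. real decay rates, where degrees, couplings and rates are bounded. The second consists of a bounded symmetric matrix plus a Gaussian matrix with any correlation between reciprocal couplings. In both, a response that stays bounded never increases. For the sparse ensemble we also find the limit of the instantaneous growth rate, and show that an initially decaying, transiently unstable response has exactly one turning point. The proof rests on a trace inequality for a self-adjoint operator plus an imaginary free semicircular element. Examples show that $S$ need not be the response of a normal system, and that log-convexity can fail for complex rates or anticorrelated degrees.

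## I. Introduction

The eigenvalues of a Jacobian matrix decide whether an ecosystem or a neural circuit eventually returns to equilibrium [2]. They do not decide how it returns. If the matrix is not normal, a perturbation can grow by a large factor before it decays [3, 4], and the return rate seen in an experiment depends on when it is measured [5]. Large random matrices are far from normal, so one may ask whether they produce such rebounds for perturbations that have not been specially chosen.

We consider the system $\dot{\boldsymbol y}=A\boldsymbol y$, with $\boldsymbol y(0)$ uniform on the unit sphere of $\mathbb R^N$. Following Tarnowski, Neri and Vivo [1], we measure its response by

$$S_N(t)=\overline{\langle|\boldsymbol y(t)|^2\rangle}=\frac1N\overline{\operatorname{Tr}\,e^{A^Tt}e^{At}},\qquad S(t)=\lim_{N\to\infty}S_N(t),\tag{1}$$

where the bar denotes the average over $A$. Averaging over $\boldsymbol y(0)$ does not by itself prevent a rebound. A node with decay rate $1$ that feeds a node with decay rate $2$ through a coupling $J$ has the response $\frac12[e^{-2t}+e^{-4t}+J^2(e^{-t}-e^{-2t})^2]$. For large $J$ this falls, rises far above $1$, and falls again [6]. A sparse network can contain a positive density of such pairs.

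We work with two ensembles. In both, $p$ is a compactly supported probability measure on $\mathbb R$.

* **Sparse ensemble.** As in Ref. [1],
$$A_{ij}=D_i\delta_{ij}+C_{ij}J_{ij}.\tag{2}$$
Here $C$ is the adjacency matrix of a directed random graph with a prescribed degree distribution, in which in- and out-degrees are independent with mean $c$. The $D_i$ are i.i.d. with law $p$, the $J_{ij}$ are real and i.i.d., and $C$, $D$, $J$ are independent. We take degrees and couplings bounded, and put $r^2=c\overline{J^2}$. With
$$G(z)=\int\frac{p(dy)}{z-y},\qquad K(z,w)=\int\frac{p(dy)}{(z-y)(w-y)},\tag{3}$$
the main formula of Ref. [1] reads
$$S(t)=\oint\!\!\oint\frac{dz\,dw}{(2\pi i)^2}\,e^{t(z+w)}\frac{K(z,w)}{1-r^2K(z,w)},\tag{4}$$
where the contours are large circles.

* **Dense ensemble.** For $r\ge0$ and $\varrho\in[-1,1]$,
$$A=B+r_+W_++r_-W_-,\qquad r_\pm^2=r^2(1\pm\varrho)/2.\tag{5}$$
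The matrix $B$ is deterministic, real and symmetric, its norm is bounded in $N$, and its spectral distribution tends to $p$. The matrices $W_+$ and $W_-$ are independent standard real Gaussian matrices, symmetric and antisymmetric respectively, with off-diagonal variance $1/N$. Thus $\varrho$ is the correlation between reciprocal couplings.

For a uniform decay rate $\mu$ and uncorrelated couplings, $S(t)=e^{-2\mu t}I_0(2rt)$ [1, 7]. This is a positive mixture of exponentials and cannot rebound. In the same dense model, Grela [6] showed that initially growing directions exist for $r<\mu<\sqrt2\,r$ but are exponentially rare, and Ref. [8] found non-normal amplification to be weak. Ref. [9] gives contour formulas for dense matrices with a general deterministic part. Refs. [10, 11] prove long-time asymptotics for variance profiles and reciprocal correlations with uniform damping. To our knowledge, no earlier result determines the shape of $S$ at intermediate times when the decay rates differ.

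We show that this shape obeys a law that holds for every $p$.

**Theorem 1.** *For every compactly supported probability measure $p$ on $\mathbb R$ and every $r\ge0$, the function (4) satisfies $SS''\ge(S')^2$ for all $t$. The same holds for the limit $S$ in the dense ensemble, for every $\varrho\in[-1,1]$. In particular, if $S$ is bounded on $[0,\infty)$, then it is nonincreasing.*

To state the consequences for sparse networks, let $R(t)=S'(t)/(2S(t))$ be the instantaneous growth rate. Put $d_+=\max\operatorname{supp}p$ and

$$\lambda_{\rm b}=\inf\{u>d_+:\ r^2K(u,u)<1\}.\tag{6}$$

When $\lambda_{\rm b}>d_+$, this is the rightmost point of the curve given in Ref. [1] for the boundary of the continuous spectrum.

**Theorem 2.** *Let $S$ be given by Eq. (4), with $p$ compactly supported on $\mathbb R$ and $r>0$.*

*(i) On $[0,\infty)$, $R$ increases strictly from $\overline D$ to the limit $\lambda_{\rm b}$. Hence $e^{2\overline Dt}\le S(t)\le e^{2\lambda_{\rm b}t}$ for $t\geq0$.*

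*(ii) If $\lambda_{\rm b}\le0$, then $S$ is strictly decreasing. If $\overline D<0<\lambda_{\rm b}$, then $S$ decreases up to a unique time $t_0$ and increases afterwards.*

*(iii) Suppose that $\lambda_{\rm b}>d_+$, as happens whenever $p$ has an atom at $d_+$. Put $m_j=\int(\lambda_{\rm b}-y)^{-j}p(dy)$. Then, as $t\to\infty$,*

$$S(t)\sim\frac{m_2^2\,e^{2\lambda_{\rm b}t}}{2\sqrt{\pi m_3m_4\,t}},\qquad R(t)=\lambda_{\rm b}-\frac{1+o(1)}{4t}.\tag{7}$$

*If moreover $\lambda_{\rm b}\downarrow0$ through a common shift of the $D_i$, then $4\lambda_{\rm b}t_0\to1$.*

The last statement addresses a question raised in Ref. [1]: how long does an unstable system appear stable? Near threshold, and under the assumptions of (iii), the time is asymptotic to $1/(4\lambda_{\rm b})$ whatever the shape of $p$.

Log-convex decay of non-self-adjoint evolutions was characterized abstractly by Johnsen [12], and it holds for all initial states when the generator is hyponormal. A hyponormal matrix is normal, so that condition does not apply here. We use instead Biane's description of free convolution with a semicircle law [13]. The link between $b+is$ and $b+s$, with $s$ semicircular, is known for Brown measures [16, 17], and our Eq. (17) is a version of the free Segal–Bargmann transform [14]. Adding an analytic function to a weighted Hilbert-transform form is an idea of Helson and Szegő [18]. The new ingredients are the inequality (8) and the multiplier (22) that proves it.

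In Sec. II we reduce Theorem 1 to a trace inequality, which we prove in Sec. III. Section IV derives Theorem 2. Section V examines the assumptions through examples, and Sec. VI concludes. Appendix A justifies the large-$N$ formulas, and Appendix B evaluates a contour integral.

## II. Mapping onto a trace inequality

In this section we deduce Theorem 1 from the following statement. Operators belong to a von Neumann algebra with a faithful normal tracial state $\tau$.

**Proposition 3.** *Let $b$ be bounded and self-adjoint, and let $s$ be a centered semicircular element of any variance, free from $b$. Put $a=b+is$. Then, for every real polynomial $f$,*

$$Q:=\tau\big[f(a)^*\,b\,f(a)\,b\big]\ge0.\tag{8}$$

The inequality is obvious if $b$ is positive or negative semidefinite. Its content is that $b$ may have spectrum of both signs.

Let $d,s_1,s_2$ be free, where $d$ is self-adjoint with law $p$ and $s_1,s_2$ are semicircular with variance one. Put

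$$a=(d+r_+s_1)+i\,r_-s_2.\tag{9}$$

This operator has the form required in Proposition 3, with $b=d+r_+s_1$. We recall in Appendix A that, for large $|z|$ and $|w|$,

$$\tau\Big[\frac1{\zeta(w)-a^*}\,\frac1{\zeta(z)-a}\Big]=\frac{K(z,w)}{1-r^2K(z,w)},\qquad \zeta(z)=z+\varrho r^2G(z).\tag{10}$$

For $\varrho=0$ we have $\zeta(z)=z$, and Cauchy's formula turns Eq. (4) into

$$S(t)=\tau\big[e^{ta^*}e^{ta}\big].\tag{11}$$

Equation (11) also holds in the dense ensemble, for every $\varrho$ (Appendix A).

Let $F=e^{ta}$. We use $F'=aF$ for the first derivative, $F'=Fa$ for the second, and $a+a^*=2b$. This gives

$$S'=2\tau[F^*bF],\qquad S''=4\tau[F^*bFb].\tag{12}$$

Since $F$ is a norm limit of real polynomials in $a$, Proposition 3 gives $S''\ge0$.

The same argument applies with $b$ replaced by $b-\lambda$, for any real $\lambda$, which replaces $S$ by $e^{-2\lambda t}S$. Therefore

$$S''-4\lambda S'+4\lambda^2S\ge0\qquad\text{for all }\lambda\in\mathbb R.$$

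At a given $t$, the choice $\lambda=S'/(2S)$ yields $SS''\ge(S')^2$. A convex function that is bounded above on $[0,\infty)$ is nonincreasing, so Theorem 1 follows.

We may equally take $F=e^{ta}f(a)$ with $f$ real and entire. Log-convexity therefore also holds for the relaxation after a stimulus with a random spatial pattern and any integrable time profile of finite duration. Indeed, such a stimulus leaves the state $f(A)\boldsymbol\xi$, with $\boldsymbol\xi$ isotropic and $f(z)=\int_0^Th(t')e^{t'z}dt'$.

## III. Proof of the trace inequality

The proof has three steps. We write $Q$ as an integral over the spectrum of the self-adjoint operator $b+s$. We then prove an interlacing property for a family of Cauchy transforms. Finally, we use that property to bound the integrand below by the imaginary part of an analytic function.

If $s=0$, Eq. (8) is trivial. Otherwise we rescale so that $s$ has variance one. Step functions of $b$ are free from $s$ and approximate $b$ in norm, so we may assume that $b$ has finite spectrum. **In this section and in Appendix B, $p$ denotes the law of $b$.** The functions $G$ and $K$ of Eq. (3) are then rational.

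### A. Reduction to an integral on the real line

Put $H(z)=z+G(z)$. Then

$$G(z)-G(w)=-(z-w)K(z,w),\qquad H(z)-H(w)=(z-w)[1-K(z,w)].\tag{13}$$

Let $\nu$ be the law of $b+s$, and let $G_\nu$ be its Cauchy transform. We use the following theorem of Biane [13]. The function $H$ maps

$$\Omega=\{z:\ \operatorname{Im}z>0,\ K(z,\bar z)<1\}$$

conformally onto the upper half-plane, and extends to a homeomorphism of the closures. Its inverse $\omega$ satisfies

$$G_\nu(u)=G(\omega(u))=u-\omega(u).\tag{14}$$

In particular, $G_\nu$ is continuous on the closed upper half-plane. Its values on $\mathbb R$ will always be those taken from above. For real $x$ define

$$v(x)=\operatorname{Im}\omega(x),\qquad \beta(x)=x-2\operatorname{Re}G_\nu(x)=2\operatorname{Re}\omega(x)-x.\tag{15}$$

The measure $\nu$ has the compactly supported density $v/\pi$. On $\overline\Omega$ we have $K(z,\bar z)\le1$, so $\overline\Omega$ contains no atom of $p$. If $v(x)>0$, Eq. (13) with $z=\omega(x)$ and $w=\bar z$ gives $K(z,\bar z)=1$.

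For polynomials, write $\phi[x,y]=(\phi(x)-\phi(y))/(x-y)$ and $\langle\phi,\psi\rangle=\int\phi\psi\,d\nu$. Define

$$(M\phi)(x)=x\phi(x)-2\int\phi[x,y]\,\nu(dy).\tag{16}$$

We claim that

$$\tau[a^{*j}a^k]=\langle M^j1,M^k1\rangle\qquad(j,k\ge0).\tag{17}$$

To see this, regard $e_u(x)=(u-x)^{-1}$ as a series in $1/u$ with polynomial coefficients. Since $e_u[x,y]=e_u(x)e_u(y)$, we have $(u-2G_\nu(u)-M)e_u=1$. For $u=H(z)$, Eq. (14) gives $u-2G_\nu(u)=z-G(z)$. Hence

$$e_{H(z)}=\sum_{k\ge0}(z-G(z))^{-k-1}M^k1 .$$

On the other hand, Eqs. (13) and (14) give

$$\langle e_{H(w)},e_{H(z)}\rangle=-\frac{G(z)-G(w)}{H(z)-H(w)}=\frac{K(z,w)}{1-K(z,w)}.$$

This is the right-hand side of Eq. (10) for $r=1$ and $\varrho=-1$, which is the case $a=b+is$, $\zeta(z)=z-G(z)$. Comparing coefficients of the powers of $1/\zeta(z)$ and $1/\zeta(w)$ proves Eq. (17).

Next we identify the symmetric part of $M$. For a real polynomial $h$, symmetrization gives

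$$2\int h(x)\operatorname{Re}G_\nu(x+i\epsilon)\,\nu(dx)=\iint h[x,y]\frac{(x-y)^2}{(x-y)^2+\epsilon^2}\,\nu(dx)\nu(dy).$$

Let $\epsilon\to0$ and take $h=\phi\psi$, for which $h[x,y]=\phi[x,y]\psi(x)+\phi(y)\psi[x,y]$. We obtain

$$\langle M\phi,\psi\rangle+\langle\phi,M\psi\rangle=2\langle\beta\phi,\psi\rangle.\tag{18}$$

Now let $\phi=f(M)1$, which is a real polynomial. As in Eq. (12), $4Q$ is the second derivative at $t=0$ of $\tau[F^*F]$ with $F=e^{ta}f(a)$. By Eq. (17), this derivative equals $2\langle M\phi,M\phi\rangle+2\langle\phi,M^2\phi\rangle$. Equation (18) with $\psi=M\phi$ then gives $Q=\langle\beta\phi,M\phi\rangle$.

Finally, introduce

$$\Phi(u)=\int\frac{\phi(y)\,\nu(dy)}{u-y}=\phi(u)G_\nu(u)-\int\phi[u,y]\,\nu(dy).$$

This function is continuous on the closed upper half-plane. On the real line, $\operatorname{Im}\Phi=-v\phi$ and $M\phi=\beta\phi+2\operatorname{Re}\Phi$. Therefore

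$$\pi Q=\int_{\mathbb R}\big[v\beta^2\phi^2-\operatorname{Im}(\beta\Phi^2)\big]\,dx.\tag{19}$$

The integrand is continuous and vanishes where $v=0$. Its second term has no definite sign.

### B. An interlacing lemma

For real $x$ and $z=\omega(x)$, define

$$\Gamma_x(w)=\frac{H(w)-x}{(w-z)(w-\bar z)}=\frac{1-K(z,w)}{w-\bar z}=\int\frac{p(dy)}{|z-y|^2(w-y)}+\frac{1-K(z,\bar z)}{w-\bar z}.\tag{20}$$

The last term vanishes unless $z$ is real. Thus $\Gamma_x$ is the Cauchy transform of a finitely supported probability measure on $\mathbb R$; kernels of this type appear in Ref. [15]. We need three consequences:

* every atom of $p$ is a simple pole of $\Gamma_x$;
* the zeros of $\Gamma_x$ are real, and $\Gamma_x'<0$ at each of them;
* by the first expression in Eq. (20), $\Gamma_x(w)=w^{-1}+\beta(x)w^{-2}+O(w^{-3})$.

**Lemma 4.** *The function $\beta$ is nondecreasing. For all real $x$ and $x_0$, there is a probability measure on $\mathbb R$ whose Cauchy transform $m$ satisfies*

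$$\frac{\Gamma_{x_0}(w)}{\Gamma_x(w)}=1-[\beta(x)-\beta(x_0)]\,m(w).\tag{21}$$

*Proof.* We may assume $x\ne x_0$. Put $z=\omega(x)$ and $z_0=\omega(x_0)$. The ratio is rational, tends to $1$ at infinity, and is regular at the atoms of $p$. It can have poles of two kinds.

The first kind is a zero $y$ of $\Gamma_x$. There $H(y)=x$, so $y\ne z_0$ and $\Gamma_{x_0}(y)=(x-x_0)/|y-z_0|^2$. The pole is simple, and its residue $\Gamma_{x_0}(y)/\Gamma_x'(y)$ has the sign of $x_0-x$.

The second kind is the point $z_0$, if it is real and $K(z_0,z_0)<1$. There $\Gamma_{x_0}$ has a simple pole with positive residue, and $\Gamma_x(z_0)=(x_0-x)/|z_0-z|^2$. The residue of the ratio again has the sign of $x_0-x$.

The expansion at infinity shows that the residues add up to $\beta(x_0)-\beta(x)$. This proves monotonicity. Dividing the residues by their sum gives the probability measure. If there are no poles, the ratio is $1$, we have $\beta(x)=\beta(x_0)$, and any $m$ will do. ∎

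### C. The analytic multiplier

The function $\beta$ is continuous and $\beta(x)-x\to0$ at infinity. We can therefore fix $x_0$ with $\beta(x_0)=0$. Define

$$\chi(z)=-\frac{1-K(z,G(z))}{\Gamma_{x_0}(G(z))},\qquad \Psi(u)=\chi(\omega(u))\,\Phi(u)^2.\tag{22}$$

The function $\chi$ is rational with real coefficients. It has no pole off the real axis, because $G(z)$ is nonreal there. Hence $\Psi$ is analytic in the upper half-plane. It is continuous up to the real line, except at finitely many points $x_j$ where $\omega(x_j)$ is a real pole of $\chi$.

We claim that, at every other real $x$,

$$v\beta^2\phi^2-\operatorname{Im}(\beta\Phi^2)\ \ge\ -\operatorname{Im}\Psi.\tag{23}$$

If $v(x)=0$, both sides vanish. Suppose that $v=v(x)>0$, and put $z=\omega(x)$, $\beta=\beta(x)$ and $g=G(z)=x-z$. Then

$$\operatorname{Im}g=-v,\qquad g-\bar z=-\beta .$$

The second expression in Eq. (20) gives $1-K(z,g)=-\beta\,\Gamma_x(g)$. By Lemma 4,

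$$\chi(z)=\frac{\beta\,\Gamma_x(g)}{\Gamma_{x_0}(g)}=\frac{\beta}{1-\beta m(g)}=\beta+\frac{\beta^2}{\eta},\qquad \eta=\frac1{m(g)}-\beta .$$

Since $m$ is the Cauchy transform of a probability measure, $m(g)\neq0$, and the Cauchy–Schwarz inequality gives $\operatorname{Im}m(g)\ge v|m(g)|^2$. Hence $\operatorname{Im}\eta\le-v$.

The difference between the two sides of Eq. (23) is $\beta^2[v\phi^2+\operatorname{Im}(\Phi^2/\eta)]$. Write $\Phi=k\eta+l$ with $k$ and $l$ real, so that $k\operatorname{Im}\eta=-v\phi$. Since $\operatorname{Im}(1/\eta)>0$,

$$\operatorname{Im}\frac{\Phi^2}{\eta}=k^2\operatorname{Im}\eta+l^2\operatorname{Im}\frac1\eta\ \ge\ \frac{v^2\phi^2}{\operatorname{Im}\eta}\ \ge\ -v\phi^2 .$$

This proves Eq. (23).

In Appendix B we close the contour in the upper half-plane and find that all contributions have the same sign:

$$\lim_{\epsilon\to0}\int_{\{x:\ |x-x_j|>\epsilon\ \forall j\}}\operatorname{Im}\Psi(x)\,dx\ \le\ 0.\tag{24}$$

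Equations (19), (23) and (24) give $Q\ge0$. This proves Proposition 3, and with it Theorem 1. ∎

## IV. Directed random graphs with general diagonal disorder

We now prove Theorem 2, with $p$ again the law of the $D_i$. Expanding Eq. (4) in powers of $r^2$ gives

$$S(t)=\sum_{n\ge0}r^{2n}\,\overline{|h_n(t)|^2},\qquad h_n(t)=\oint\frac{dz}{2\pi i}\,\frac{e^{tz}}{(z-D_0)\cdots(z-D_n)},\tag{25}$$

where $D_0,D_1,\dots$ are independent with law $p$.

### A. The instantaneous growth rate

From Eq. (25), $S(t)=1+2\overline Dt+(2\overline{D^2}+r^2)t^2+O(t^3)$. Thus $R(0)=\overline D$ and $R'(0)=2\operatorname{Var}D+r^2>0$. The function $R$ is analytic, nonconstant and, by Theorem 1, nondecreasing. It is therefore strictly increasing.

The limit of $R$ equals that of $\log S(t)/(2t)$. It is thus the abscissa of convergence of $L(u)=\int_0^\infty e^{-2ut}S(t)\,dt$. The Laplace transform of $h_n$ is $\prod_j(z-D_j)^{-1}$, so for $u>d_+$ Plancherel's theorem gives

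$$L(u)=\int_{\mathbb R}\frac{dk}{2\pi}\sum_{n\ge0}r^{2n}P(u,k)^{n+1},\qquad P(u,k)=\int\frac{p(dy)}{(u-y)^2+k^2}.\tag{26}$$

There are three ranges of $u$.

* If $u>\lambda_{\rm b}$, then $r^2P(u,k)\le r^2P(u,0)<1$, and $L(u)$ is finite.
* If $d_+<u<\lambda_{\rm b}$, then $r^2P(u,k)>1$ for small $k$, and $L(u)=\infty$.
* If $u<d_+$, the term $n=0$ of Eq. (25) already makes $L(u)$ infinite.

Hence $R(t)\to\lambda_{\rm b}$. Integrating $R$ gives the bounds in part (i), and the sign of $R$ gives part (ii).

Part (i) also allows an inference that needs no knowledge of $p$ or $r$. Any two measurements, at times $t_1<t_2$, give

$$\lambda_{\rm b}>\frac{\log S(t_2)-\log S(t_1)}{2(t_2-t_1)} .$$

### B. Long times and the turning point

Suppose that $\lambda_{\rm b}>d_+$, so that $r^2m_2=1$. As $\epsilon\downarrow0$ and $k\to0$,

$$1-r^2P(\lambda_{\rm b}+\epsilon,k)=r^2(2m_3\epsilon+m_4k^2)(1+o(1)).$$

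The part of the integral (26) outside any fixed neighborhood of $k=0$ stays bounded as $\epsilon\downarrow0$. Therefore

$$L(\lambda_{\rm b}+\epsilon)\sim\int\frac{dk}{2\pi}\,\frac{m_2^2}{2m_3\epsilon+m_4k^2}=\frac{m_2^2}{2\sqrt{m_3m_4}}\,(2\epsilon)^{-1/2}.$$

The left-hand side is the Laplace transform at $2\epsilon$ of $U(t)=e^{-2\lambda_{\rm b}t}S(t)$, which is decreasing by part (i). Karamata's Tauberian theorem [21, Sec. XIII.5] states that a positive monotone function whose Laplace transform is asymptotic to $C\sigma^{-1/2}$ as $\sigma\downarrow0$ is itself asymptotic to $C/\sqrt{\pi t}$. This gives the first relation in Eq. (7). It covers the bimodal law, for which Ref. [1] anticipated that $\lambda_{\rm b}$ sets the long-time rate.

Since $\log U$ is convex, for every $q>1$ we have

$$\frac{\log U(t)-\log U(t/q)}{1-1/q}\ \le\ t\,(\log U)'(t)\ \le\ \frac{\log U(qt)-\log U(t)}{q-1}.$$

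Both numerators tend to $-\frac12\log q$. Letting $t\to\infty$ and then $q\downarrow1$ gives $t(\log U)'\to-\frac12$. Since $(\log U)'=2(R-\lambda_{\rm b})$, this is the second relation in Eq. (7).

A common shift of the $D_i$ leaves $\Delta(t)=\lambda_{\rm b}-R(t)$ unchanged. This function is positive, strictly decreasing and asymptotic to $1/(4t)$. The turning time solves $\Delta(t_0)=\lambda_{\rm b}$. Hence $t_0\to\infty$ and $4\lambda_{\rm b}t_0\to1$ as $\lambda_{\rm b}\downarrow0$. ∎

## V. Examples and counterexamples

A common real shift of the $D_i$ multiplies $S$ by an exponential. It does not affect the first two examples, so we center the $D_i$ there.

### A. The response need not be that of a normal system

For a normal matrix, the response has the form $\int e^{tx}\sigma(dx)$ with $\sigma\ge0$, and log-convexity follows from the Cauchy–Schwarz inequality. The Bessel law has this form too, but the general response does not.

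Take $D=\pm1$ with equal probabilities. Equation (25) gives

$$S(t)=\cosh2t+\frac{r^2}{4}\big[(2t^2+1)\cosh2t-1\big]+O(r^4).$$

The operator $(\partial_t^2-4)^4$ annihilates every displayed term except the constant. Hence $(\partial_t^2-4)^4S(0)=-64r^2+O(r^4)$, which is negative for small $r$. A positive mixture would give $\int(x^2-4)^4\sigma(dx)\ge0$.

### B. Complex rates

Suppose that the nodes are oscillators, with $D=\pm i$ with equal probabilities and $A^T$ replaced by $A^\dagger$. Equation (25) remains valid (Appendix A). It gives $S=1+r^2S_1+r^4S_2+O(r^6)$, where

$$S_1=\tfrac12(t^2+\sin^2t),\qquad S_2=\tfrac1{16}t^4+\tfrac3{16}(t^2-t\sin2t+\sin^2t).$$

At $t=3\pi/2$ we have $S_1'=t$, $S_1''=0$ and $S_2''=\frac34(t^2+1)$. At this time

$$(\log S)''=\tfrac14(3-t^2)\,r^4+O(r^6),$$

which is negative for small $r$. The assumption of real rates cannot be dropped from Theorem 1.

### C. Correlated in- and out-degrees

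Suppose that the two degrees of a node are dependent, with $\overline{k_{\rm in}k_{\rm out}}>0$. Put $\kappa=c^2/\overline{k_{\rm in}k_{\rm out}}$ and $r^2=c\overline{J^2}/\kappa$. By Appendix A, the response is

$$S_\kappa(t)=(1-\kappa)\,\overline{e^{2tD}}+\kappa\,S(t),\tag{27}$$

with $S$ given by Eq. (4).

If the degrees are nonnegatively correlated, then $\kappa\le1$. A sum of log-convex functions is log-convex, so Theorem 1 extends to this case.

Negative correlations can make $\kappa$ arbitrarily large, as when nearly all nodes are pure sources or pure sinks. With all $D_i=-2r$, we have $S_\kappa(t)\to0$, and yet

$$S_\kappa(1/r)=e^{-4}\big[1+\kappa(I_0(2)-1)\big]>\kappa e^{-4}.$$

Such a transiently stable network amplifies the averaged perturbation by an arbitrarily large factor.

## VI. Conclusions and Outlook

Ref. [1] found that the response of a directed random network depends on the topology and the couplings through one number, but depends on the full distribution of decay rates. We have shown that one feature is common to all bounded distributions of real rates: the response is log-convex. The same holds for a bounded symmetric matrix with Gaussian couplings of any reciprocity. In these ensembles the averaged recovery is fastest at the start and can only slow down. A rise of $S$ followed by a fall therefore signals structure that they lack, such as anticorrelated degrees.

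These results concern the limit $N\to\infty$ at fixed time. They do not describe times beyond the finite-size crossover of Ref. [1], where an outlier eigenvalue can dominate, and they do not exclude the amplification of specially chosen perturbations.

We leave two questions open. For complex rates log-convexity fails, but we do not know whether a bounded response can increase. We also do not know which laws other than the semicircle may be taken for $s$ in Proposition 3.

## Appendix A: The large-$N$ formulas

The formulas of this appendix are known or standard [1, 7, 9]. We include short derivations.

**Sparse ensemble.** Bounded degrees, couplings and rates give a bound on $\|A\|$ that is uniform in $N$. The Taylor series of $e^{At}$ can therefore be truncated with a uniformly small error. After truncation, the squared norm of a column depends only on a bounded neighborhood of the corresponding node. We may thus compute $S$ on the random tree that is the local limit of the graph.

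On that tree, a perturbation of the root reaches each node along at most one directed path. If the path has $n$ edges, the amplitude at its end is the product of its $n$ couplings times $h_n(t)$, evaluated at the $n+1$ rates on the path. For $n\ge1$, the mean number of such paths is $c\,(\overline{k_{\rm in}k_{\rm out}}/c)^{n-1}$. Adding the squared moduli of the amplitudes gives

$$\overline{|h_0|^2}+\kappa\sum_{n\ge1}r^{2n}\,\overline{|h_n|^2},$$

with $\kappa$ and $r$ as in Sec. V C. For real rates this is Eq. (27). For independent degrees, $\kappa=1$ and it is Eq. (25), for real or complex rates. For real rates, summing the geometric series under the contour integrals gives Eq. (4).

**Dense ensemble.** Independent Wigner matrices, together with a bounded deterministic Hermitian matrix having a limiting spectral law, are asymptotically free in expectation [19, Sec. 5.4]. Hence the averaged normalized trace of any word in $B$, $W_+$ and $-iW_-$ converges to the trace of the same word in $d$, $s_1$ and $s_2$. Gaussian concentration of the norm gives $\sup_N\overline{e^{2|t|\|A\|}}<\infty$ for every $t$. We can therefore pass to the limit in the exponential series, which gives Eq. (11).

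**Derivation of Eq. (10).** Write $a=d+X$, so that $\tau[X^*X]=r^2$ and $\tau[X^2]=\tau[X^{*2}]=\varrho r^2$. Expand both resolvents in powers of $X$ and $X^*$; for large arguments all sums converge absolutely. By the free Wick rule [20], the trace of each word is a sum over non-crossing pairings of these letters. Each pair contributes its covariance, and each face contributes the trace of the product of the functions of $d$ that border it.

First sum the pairings internal to a stretch of one resolvent. Each outermost pair, with everything beneath it, contributes the scalar $\varrho r^2\gamma$, where $\gamma=\tau[(\zeta-a)^{-1}]$. The stretch therefore sums to $(z-d)^{-1}$, with $z=\zeta-\varrho r^2\gamma$. Applied to a whole resolvent, this gives $\gamma=G(z)$, that is, $\zeta=\zeta(z)$. The same holds for $a^*$.

The remaining pairs join the two resolvents. If there are $n$ of them, they are nested and bound $n+1$ faces, each of which contributes $K(z,w)$. The sum $\sum_nr^{2n}K(z,w)^{n+1}$ is Eq. (10).

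## Appendix B: Derivation of Eq. (24)

We use the notation of Sec. III.

### 1. Poles on the real axis

Let $z\in\overline\Omega$ be real, and put $x=H(z)$ and $g=G(z)$. As a function of $w$, $K(z,w)$ has simple poles at the atoms of $p$, and $1/\Gamma_{x_0}(w)$ vanishes at those points. The function $[1-K(z,w)]/\Gamma_{x_0}(w)$ is therefore jointly analytic near $(z,g)$ unless $\Gamma_{x_0}(g)=0$. Only in that case can $\chi$ have a pole at $z$.

Suppose that $\Gamma_{x_0}(g)=0$. Both $\Gamma_{x_0}'(g)$ and $G'(z)$ are negative, so the pole is at most simple, with

$$\operatorname{Res}_z\chi=-\frac{1-K(z,g)}{\Gamma_{x_0}'(g)\,G'(z)}.$$

We show that $1-K(z,g)\ge0$. Equation (20) gives $H(g)=x_0$, and Eq. (15) gives $z-g=2z-x=\beta(x)$. By Eq. (13),

$$\beta(x)\,[1-K(z,g)]=x-x_0 .$$

If $\beta(x)\ne0$, it has the sign of $x-x_0$, because $\beta$ is nondecreasing and $\beta(x_0)=0$. If $\beta(x)=0$, then $g=z$, and $K(z,z)\le1$ since $z\in\overline\Omega$. In both cases $1-K(z,g)\geq0$, and so $\operatorname{Res}_z\chi\le0$.

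At each exceptional point $x_j=H(z_j)$, the value $\Phi(x_j)$ is real and $H'(z_j)=1-K(z_j,z_j)\ge0$. Hence, as $u\to x_j$ in the closed upper half-plane,

$$(u-x_j)\Psi(u)\ \to\ c_j:=H'(z_j)\,\Phi(x_j)^2\operatorname{Res}_{z_j}\chi\ \le\ 0 .$$

This includes the case $H'(z_j)=0$, in which $c_j=0$.

### 2. Behavior at infinity

As $z\to\infty$, $G(z)=z^{-1}+O(z^{-2})$. Unless $\Gamma_{x_0}(0)=0$, the function $[1-K(z,w)]/\Gamma_{x_0}(w)$ is analytic in $(1/z,w)$ near $(0,0)$, and $\chi$ is bounded. If $\Gamma_{x_0}(0)=0$, then $0$ is not an atom of $p$. In that case $K(z,G(z))\to0$ and $\chi(z)/z\to-1/\Gamma_{x_0}'(0)>0$.

Moreover, $\omega(u)/u\to1$ and $u\Phi(u)\to\int\phi\,d\nu$, which is real. In both cases, therefore, $u\Psi(u)$ tends to a limit $c_\infty\ge0$.

### 3. Performing the contour integral

Integrate $\Psi$ around a large half-disk in the upper half-plane, indented by semicircles of radius $\epsilon$ above the points $x_j$. By Cauchy's theorem the integral vanishes. In the limit, the large arc contributes $i\pi c_\infty$ and each indentation contributes $-i\pi c_j$. On the real line, $\operatorname{Im}\Psi$ vanishes outside the support of $\nu$. Taking imaginary parts, we obtain

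$$\lim_{\epsilon\to0}\int_{\{x:\ |x-x_j|>\epsilon\ \forall j\}}\operatorname{Im}\Psi(x)\,dx=\pi\Big(\sum_jc_j-c_\infty\Big)\le0,$$

which is Eq. (24). ∎
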